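# Moreau–Yosida Langevin sampling with arbitrary penalties: first-order error bounds and the step-size threshold $\gamma^{4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Euler scheme, with step-size $\delta$, for the Langevin diffusion in which a penalty is replaced by its Moreau envelope with parameter $\gamma$. The penalty need only be lower semicontinuous and bounded below, so its proximal mapping may be set-valued. Up to logarithms, we bound the error in total variation and in the mean at time $T$ by $\delta/\gamma+\sqrt T\,\delta^{3/2}/\gamma^2$. The factor $\sqrt T$ disappears for potentials at bounded distance from convex functions, and we show that both terms are then necessary. For every locally bounded penalty, ergodic averages of suitable length converge to the exponentially weighted aggregate if $\delta\log^2(1/\delta)=o(\gamma^{4/3})$. If $\delta/\gamma^{4/3}$ is unbounded, they fail to converge for a generic bounded, uniformly continuous penalty.

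**Keywords** Langevin diffusion · Moreau envelope · Non-convex penalties · Weak error · Exponentially weighted aggregation

## 1 Introduction

### 1.1 Problem statement

The exponentially weighted aggregate (EWA) is the mean of a density
$$\mu\propto e^{-V_0},\qquad V_0(\theta)=L(\theta)+H(D^\top\theta),\qquad \theta\in\mathbb R^p .$$
Here $L$ is smooth, $D\in\mathbb R^{p\times q}$, and $H$ is a non-smooth penalty. For a symmetric positive definite matrix $M$ and $\gamma\in(0,1]$, put
$$H_\gamma(u)=\inf_w\Big\{H(w)+\tfrac1{2\gamma}\|w-u\|_M^2\Big\},\qquad V_\gamma=L+H_\gamma\circ D^\top,\qquad \mu_\gamma\propto e^{-V_\gamma}.$$
The proximal mapping sends $u$ to the set of minimizers. Let $\mathsf p$ be any Borel selection of it.

### 1.2 The Langevin diffusion

Set $\psi(\theta)=-\frac12\nabla L(\theta)-\frac1{2\gamma}DM\big(D^\top\theta-\mathsf p(D^\top\theta)\big)$. We compare
$$d\Theta(t)=\psi(\Theta(t))\,dt+dW(t)\qquad\text{and}\qquad\Theta_{k+1}=\Theta_k+\delta\psi(\Theta_k)+\sqrt\delta Z_k,\tag{1}$$
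where $W$ is a Brownian motion and the $Z_k$ are independent standard Gaussian vectors.

Luu, Fadili and Chesneau (2021, Theorem 1) prove that, for fixed $\gamma$ and $T$, the difference between the two means tends to zero with $\delta$. They deduce this from pathwise convergence. They assume that the proximal mapping is single-valued (their H.2), is locally Lipschitz (H.4) and satisfies a growth condition (H.5). When it is globally Lipschitz, they obtain the rate $\delta^{1/2}$.

Computing the EWA requires $\gamma\to0$ and $T\to\infty$ as well. Their theorem does not say how $\delta$ must then be chosen, and they leave non-asymptotic bounds on the law of $\Theta_k$ open.

### 1.3 Contributions and relation to prior work

Theorem 1 removes (H.2), (H.4) and (H.5). It raises the order of the error in the mean from $1/2$ to $1$, up to logarithms, and gives the same order in total variation. The dependence on $\gamma$ and $T$ is explicit and polynomial. Corollary 1 deduces convergence to the EWA. Theorem 2 shows that both terms of the bound are needed and that $4/3$ is the critical exponent.

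The scheme goes back to Durmus et al (2018), who treat convex potentials. The strongest convex result we know is that of Xin and Zhang (2026). For strongly convex $L$ and convex Lipschitz $H$, they bound the Wasserstein bias by $\widetilde O(\delta)$, with explicit dependence on the dimension and only logarithmic dependence on $\gamma$. Their coefficient is better than ours on that class. Theorem 2 shows that it cannot extend to general penalties.

Non-convex results for related schemes assume weak convexity (Renaud et al, 2025; Lytras et al, 2026) or a difference-of-convex structure (Luu and Wang, 2026). These assumptions exclude discontinuous penalties and $\ell_r$ penalties with $r<1$. The analysis of smooth potentials by Vempala and Wibisono (2019) needs a two-sided Hessian bound, which general envelopes lack. For a bound of size $1/\gamma$, it also needs $\delta\lesssim\gamma^2$.

For a fixed bounded drift and a fixed horizon, Bencheikh and Jourdain (2020) prove order $1/2$ in total variation. They obtain order one, up to a logarithm, when the divergence of the drift is a sufficiently integrable function, or when $p=1$ and the drift has bounded variation. Spurious drifts caused by discretization were studied for deterministic multiscale systems by Frank and Gottwald (2018). We know of no earlier determination of the threshold for (1).

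Our proof borrows several ideas:

- Identity (5) is a time-dependent form of the flux identities of Xin and Zhang (2026).
- The explicit corrector is a mollified first-order term of the expansion of Talay and Tubaro (1990).
- Correctors are used as in homogenization (Bensoussan et al, 1978).
- The symmetrization in Lemma 4 is in the spirit of Constantin et al (1994).

Our bounds concern laws and means, and we do not improve the pathwise statement of Luu et al. We assume an upper bound on the Hessian of $L$ and a regular initial density. We do not track the dependence on $p$, and a logarithmic gap remains at the threshold.

### 1.4 Paper organization

Sections 2 and 3 contain the notation and assumptions, and Section 4 the main results. Section 5 states the estimates behind them. Section 6 gives examples. All proofs are in Section 7.

## 2 Notations and preliminaries

We identify measures with their densities, and $\|\cdot\|_{\rm TV}$ is the $L^1$ norm. We write $g_z=g(\cdot+z)$ for translates. A function $V$ is *$\beta$-semiconcave* if $\frac\beta2|\cdot|^2-V$ is convex. A probability measure $n$ has *spectral gap* $\lambda$ if $\lambda\operatorname{Var}_n(f)\le\int|\nabla f|^2dn$ for all locally Lipschitz $f$.

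We use two known facts.

- A log-concave probability measure $n$ with second moment $s^2$ satisfies $\inf_{c_0}\int|f-c_0|\,dn\le Cs\int|\nabla f|\,dn$ and has spectral gap $c/s^2$ (Kannan et al, 1995; Bobkov, 1999).
- Adding a function bounded by $s$ to the potential divides the gap by at most $e^{2s}$ (Holley and Stroock, 1987).

## 3 Moreau–Yosida regularization

We make the following assumptions.

**(A.1)** $H:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below. $L$ is $C^1$ and $\beta$-semiconcave for some $\beta\ge0$.

**(A.2)** $V_1(\theta)\ge a|\theta|-a'$ for some $a\in(0,1]$ and $a'\in\mathbb R$.

**(A.3)** $\Theta_0=\Theta(0)$ has a Lipschitz density $\rho_0$ with compact support, and $V_0$ is bounded above on this support.

Assumption (A.2) follows from the coercivity assumption (H.3) of Luu et al. Adding a constant to $L$, we take $a'=0$. The next assumption is optional.

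**(A.4)** Every $V_\gamma$, $\gamma\in(0,1]$, is within uniform distance $a''$ of a convex function.

Put $\beta_1=1+\beta+\|DMD^\top\|$. The constants $c,C>0$ depend only on $p$, $\beta_1$, $a$, $\rho_0$, the bound in (A.3) and, when (A.4) is used, $a''$.

**Lemma 1** *Assume (A.1)–(A.3). Then $V_\gamma$ is $(\beta_1/\gamma)$-semiconcave, $\psi=-\frac12\nabla V_\gamma$ almost everywhere, and $\sqrt{V_\gamma}$ is $\sqrt{\beta_1/(2\gamma)}$-Lipschitz. Moreover $a|\theta|\le V_\gamma\le V_0$, and $\|\mu_\gamma-\mu\|_{\rm TV}\to0$ as $\gamma\to0$.*

The following truncation is used only in the proofs.

**Lemma 2** *Assume (A.1)–(A.3). For $R\ge1$, put $\Lambda=\sqrt{2\beta_1R/\gamma}$ and*
$$\bar V(\theta)=\inf_z\{V_\gamma(\theta-z)+\Lambda|z|\},\qquad\bar\mu\propto e^{-\bar V}.$$
*Then $\bar V$ is $\Lambda$-Lipschitz and $(\beta_1/\gamma)$-semiconcave. It satisfies $a|\theta|\le\bar V\le V_\gamma$ and $\min(\bar V,R)=\min(V_\gamma,R)$. Under (A.4), both $\bar\mu$ and $\mu_\gamma$ have spectral gap $c$.*

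## 4 Langevin diffusion with Moreau–Yosida regularization

### 4.1 Well-posedness

By Lemma 1, the drift is measurable and, outside a null set, has linear growth. The diffusion in (1) therefore has a unique strong solution (Veretennikov, 1981, with localization). Its law is $f_t\mu_\gamma$, where $f_t$ evolves by the symmetric Markov semigroup of the Dirichlet form $\frac12\int|\nabla f|^2d\mu_\gamma$ (Fukushima et al, 2011). All laws in (1) have densities, so the choice of $\mathsf p$ plays no role.

### 4.2 Discretization

For $\delta\le1/e$ and $T\ge1$, put $N=\lfloor T/\delta\rfloor$ and $\ell=\log(T/\delta)$. Let $T_*=1$ if (A.4) holds and $T_*=T$ otherwise. Define
$$\mathcal E=\ell^3\Big(\frac\delta\gamma+\sqrt{T_*}\,\frac{\delta^{3/2}}{\gamma^2}\Big).$$

**Theorem 1** *Assume (A.1)–(A.3) and $\mathcal E\le c$. For all $k\le N$,*
$$\|\mathrm{Law}(\Theta_k)-\mathrm{Law}(\Theta(k\delta))\|_{\rm TV}\le C\mathcal E,\qquad|\mathbb E\Theta_k-\mathbb E\Theta(k\delta)|\le C\ell\,\mathcal E.\tag{2}$$
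*If (A.4) also holds, then*
$$\|\mathrm{Law}(\Theta_k)-\mu_\gamma\|_{\rm TV}\le C(e^{-ck\delta}+\mathcal E).\tag{3}$$

Write $\widehat\theta=N^{-1}\sum_{k<N}\Theta_k$ for the ergodic average.

**Corollary 1** *Assume (A.1)–(A.3), with $H$ locally bounded. If $\gamma\to0$, $T\to\infty$ and $\mathcal E\to0$, then $\mathbb E\big|\widehat\theta-\int\theta\,d\mu\big|\to0$.*

Suppose that $\delta\log^2(1/\delta)=o(\gamma^{4/3})$. Then $\mathcal E\to0$ whenever $T$ grows slowly enough. Under (A.4), any $T\le1/\delta$ is allowed.

### 4.3 Sharpness

Here $p=q=1$, $D=M=1$, $L(\theta)=\theta^2/2$, and $\rho_0$ is fixed. Assumptions (A.1)–(A.4) then hold uniformly over continuous penalties with $|H|\le1$.

**Theorem 2**

*(i) Let $\gamma$ be small enough, $\delta\le\gamma^{4/3}$ and $T=\log^2(1/\delta)$. There is a Lipschitz penalty with $|H|\le1$ such that*
$$\|\mathrm{Law}(\Theta_N)-\mathrm{Law}(\Theta(N\delta))\|_{\rm TV}\ge c\,\ell^{-4}\Big(\frac\delta\gamma+\frac{\delta^{3/2}}{\gamma^2}\Big).$$

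*(ii) Fix a sequence of parameters with $\gamma,\delta\to0$, $T\to\infty$, $T\le1/\delta$ and $\limsup\delta/\gamma^{4/3}=\infty$. Then $\limsup\mathbb E\widehat\theta=+\infty$ for every $H$ in a dense $G_\delta$ subset of the Banach space of bounded, uniformly continuous functions.*

The cause is a small bias at each asymmetric kink of $H_\gamma$. These biases add up to a macroscopic drift. To state this, let $v$ be the 1-periodic function equal to $\alpha(x^3-x)$ on $[0,1]$, where $0<\alpha\le1/12$.

**Proposition 1** *There is a universal constant $c_*>0$ with the following property. Fix $\alpha$, $\eta_0>0$ and $H^0\in C_b^\infty(\mathbb R)$. Suppose that $H_\gamma=H^0+v(\cdot/\varepsilon)$, and put*
$$h=\frac\delta{2\varepsilon^2},\qquad\eta=\frac{h^{3/2}}\varepsilon,\qquad\varsigma=\tfrac92c_*\alpha^3\eta,\qquad\mu_\gamma^\varsigma\propto e^{-V_\gamma(\theta)+\varsigma\theta}.$$
*If $h\le\eta\le\eta_0$, $T\le1/\delta$ and $\varepsilon$ is small enough, then for $k\le N$,*
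$$\int(1+|\theta|)\,\big|\mathrm{Law}(\Theta_k)-\mu_\gamma^\varsigma\big|\le C\big(e^{-ck\delta}+\ell^2(h+\eta\sqrt h)\big).\tag{4}$$
*Here the constants may depend on $\alpha,\eta_0,H^0$ and $\rho_0$.*

## 5 The scheme at unit scale

Let $U$ be 1-Lipschitz and 1-semiconcave, and suppose that $m=e^{-U}$ is a probability density. Put $b=\nabla U$. Let $Q$ be the linear operator that maps the density of $X$ to that of $X-hb(X)+\sqrt{2h}Z$. In this section $h$ is small, $\ell_h=\log(1/h)$, and all constants depend only on $p$.

Let $G_s=e^{s\Delta}$ and $\bar G=h^{-1}\int_0^hG_s\,ds$. Let $B$ be convolution with $K(z)=h^{-p/2}K_1(z/\sqrt h)$, where
$$\widehat K_1(\xi)=\frac{|\xi|^2}{e^{|\xi|^2}-1}.$$
This symbol is holomorphic, with Gaussian decay, on $|\operatorname{Im}\xi|<\sqrt\pi$. Hence $K_1$ and its derivatives are $O(e^{-|z|})$. Also $K$ is even, $\int K=1$, $\int K\,z\otimes z=hI$ and $\bar GB=G_h$. Define
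$$A\rho(y)=\int_0^1\!\!\int K\big(y-x+shb(x)\big)\,b(x)\rho(x)\,dx\,ds.$$
Differentiating the Gaussian kernel along the drift step gives $Q\rho-G_h\rho=h\bar G\operatorname{div}A\rho$. Therefore
$$Q\rho-\rho=h\bar G\operatorname{div}(\nabla\rho+A\rho).\tag{5}$$

With $\omega(x)=e^{-2|x|}$, we use the local norms
$$\|g\|_{1,y}=\int\omega(\cdot-y)\frac{|g|}m,\qquad\|g\|_{\infty,y}=\operatorname{ess\,sup}\ \omega(\cdot-y)\frac{|g|}m,\qquad[f]_y=\int\omega(\cdot-y)(|f|+|\nabla f|).$$
The first also applies to measures. We write $g=O_1(s)$ if $\sup_y\|g\|_{1,y}\le Cs$.

**Lemma 3** *(i) For $s\le1$ and $j\le3$, the following operator bounds hold in both $\|\cdot\|_{1,y}$ and $\|\cdot\|_{\infty,y}$:*
$$\|\nabla^jB\|\le Ch^{-j/2},\quad\|\nabla^jG_s\|\le Cs^{-j/2},\quad\|\nabla^jG_s(B-I)\|\le Cs^{-j/2}\min(1,h/s),$$
$$A\rho=\sum_{i<j}\frac{h^i}{(i+1)!}B\operatorname{div}^i\big(\rho\,b^{\otimes(i+1)}\big)+A_j\rho,\qquad\|A_j\|\le Ch^{j/2}.$$

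*(ii) If $g=fmP(b)$ for a fixed polynomial $P$, then*
$$\|\nabla g\|_{1,y}\le C[f]_y,\qquad\|g_z-g\|_{1,y}\le C|z|e^{3|z|}[f]_y.$$

The next lemma is the key cancellation. Up to local corrections, the scheme carries no flux at order $h$.

**Lemma 4** *Let $u=(B-I)m-\frac h4B(m|b|^2)$. Then $|u|\le C\sqrt h\,m$ and $\|fu\|_{1,y}\le Ch[f]_y$. Moreover*
$$E:=\nabla(m+u)+A(m+u)=B\operatorname{div}S+O_1(h^{3/2})$$
*for a matrix field $S=O_1(h^{3/2})$.*

**Lemma 5** *There are linear operators $\mathcal C$ and $\mathcal J$, defined for $[f]_0<\infty$, such that $\Gamma f=fm+\mathcal Cf$ satisfies*
$$Q\Gamma f-\Gamma f=h\bar G\operatorname{div}(m\nabla f+\mathcal Jf).\tag{6}$$
*They have the following properties.*

*(i) $\|\mathcal Cf\|_{1,y}+|\mathcal Jf(y)|/m(y)\le Ch\ell_h[f]_y$ and $\|\mathcal Cf\|_{\infty,y}\le C\sqrt h\,\|fm\|_{\infty,y}$.*

*(ii) $\mathcal C1=u+O_1(h^{3/2}\ell_h)$ and $|\mathcal J1|\le Ch^{3/2}\ell_h\,m$.*

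*(iii) If $p=1$, then $\mathcal J1=(\Gamma1)'+A\Gamma1$.*

For $\nu>0$, put $\|r\|_\nu^2=\int|r|^2/\nu$. For a vector field $\Phi$, put $|||\Phi|||^2=\|\Phi\|_\nu^2+h\|\operatorname{div}\Phi\|_\nu^2$.

**Lemma 6** *Let $n$ be a probability density with $\log n$ 2-Lipschitz, and let $n/2\le\nu\le2n$. Suppose that*
$$Q\nu-\nu=h\operatorname{div}F,\qquad|F|+\sqrt h\,|\operatorname{div}F|\le\kappa\nu,\qquad\kappa\le1/2.$$
*Then $r^+=Qr+h\operatorname{div}\Phi$ and $g=Qr/Q\nu$ satisfy*
$$\|r^+\|_\nu^2\le(1+Ch\kappa^2)\|r\|_\nu^2-ch\int|\nabla g|^2\nu+Ch|||\Phi|||^2.\tag{7}$$
*If $n$ has spectral gap $\lambda\le1$ and $\kappa^2\le c\lambda$, then also*
$$\|r^+\|_\nu^2\le(1-c\lambda h)\|r\|_\nu^2+Ch|||\Phi|||^2\qquad\text{when }\textstyle\int r=0,\tag{8}$$
$$\Big\|Q^jr-\tfrac{\int r}{\int\nu}\,\nu\Big\|_\nu\le C\big(e^{-c\lambda hj}+\kappa/\sqrt\lambda\big)\|r\|_\nu\qquad\text{for every }r.\tag{9}$$

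**Proposition 2** *Let $\rho_t=f_tm$ be the law of $dX=-b(X)dt+\sqrt2\,dW$, with $f_0\in H^1(m)$. Let $\tau=Nh$, or $\tau=1/\lambda$ if $m$ has spectral gap $\lambda\le1$. If $h^{3/2}\ell_h\sqrt\tau\le c$, then for $j\le N$,*
$$\|Q^j\rho_0-\rho_{jh}\|_{\rm TV}\le C\ell_h\big(h(1+\log N)+h^{3/2}\sqrt\tau\big)\|f_0\|_{H^1(m)}.$$
*Moreover $\|Q^jr\|_m\le C\|r\|_m$ for every $r$ and $j\le N$.*

## 6 Applications to penalties in statistics

*Sparse penalties.* Let $L$ be strongly convex with Lipschitz gradient. Let $H$ satisfy (A.1) and $|H(u)-H(u')|\le C(1+|u-u'|)$. This covers $\sum|u_i|^r$ for $0<r\le1$, SCAD, FIRM and all bounded penalties. Then $|H_\gamma-H|\le C$. The mollification of $H$ at a scale $s\ge1$ is within $Cs$ of $H$ and has Hessian $O(1/s)$. Taking $s$ large gives (A.4).

*Classification.* The 0–1 loss is $H(u)=\#\{i:u_i<0\}$, with $(D^\top\theta)_i=y_i\langle x_i,\theta\rangle$. For $M=I$, its proximal mapping is explicit, but it is set-valued for every $\gamma$. With a Gaussian prior, Theorem 1 and Corollary 1 apply with $T_*=1$.

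*Constraints.* If $L$ is level-coercive, (2) applies to the indicator function of any closed set containing the image under $D^\top$ of the support of $\rho_0$.

## 7 Proofs

The proofs are ordered by logical dependence.

**Proof of Lemma 1** The function $V_\gamma$ is the infimum over $w$ of the $(\beta_1/\gamma)$-semiconcave functions $L+H(w)+\frac1{2\gamma}\|w-D^\top\cdot\|_M^2$. For $w=\mathsf p(D^\top\theta)$, this function touches $V_\gamma$ from above at $\theta$. Hence $\nabla V_\gamma=-2\psi$ wherever $V_\gamma$ is differentiable.

As $\gamma\downarrow0$, we have $V_\gamma\uparrow V_0$ (Rockafellar and Wets, 1998, Theorem 1.25). This gives the two bounds and, by dominated convergence, the limit. Finally,
$$0\le V_\gamma(\theta-\gamma\nabla V_\gamma/\beta_1)\le V_\gamma(\theta)-\gamma|\nabla V_\gamma|^2/(2\beta_1),$$
which gives the Lipschitz bound. □

**Proof of Lemma 2** The Lipschitz bound, semiconcavity and the two inequalities follow from the definition. If $V_\gamma(\theta)\le R$, Lemma 1 gives $V_\gamma(\theta')\ge V_\gamma(\theta)-\Lambda|\theta-\theta'|$ for all $\theta'$. Thus $\bar V(\theta)=V_\gamma(\theta)$. If $V_\gamma(\theta')<R<V_\gamma(\theta)$, apply the same inequality at a point of the segment $[\theta',\theta]$ where $V_\gamma=R$. This yields $\bar V(\theta)\ge R$.

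The truncation preserves convexity and does not increase uniform distances. By (A.2) and (A.3), the normalizing constants lie in $[c,C]$ and the second moments are bounded. The two facts in Section 2 now give the spectral gaps. □

**Proof of Lemma 3** (i) Translation by $z$ changes the weight $\omega(\cdot-y)/m$ by a factor of at most $e^{3|z|}$. An operator whose kernel is dominated by $\mathsf k(x-x')$ therefore has norm at most $\int\mathsf k(z)e^{3|z|}dz$. This proves the first two bounds.

For the third, also use $(B-I)g=\int K(z)(g_z-g-z\cdot\nabla g)\,dz$. For the last, apply Taylor's formula to $K(y-x+shb(x))$. The remainder is at most $Ch^{j/2}h^{-p/2}e^{-|y-x|/\sqrt h}$.

(ii) Replace $b$ by a mollification $\tilde b$. Since $I-\nabla\tilde b$ is positive semidefinite, $|\nabla\tilde b|\le C(p+1-\operatorname{div}\tilde b)$. Integration by parts and $|\tilde b|\le1$ give
$$\int\omega(\cdot-y)|f||\nabla\tilde b|\le C[f]_y.$$
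The product rule and lower semicontinuity of total variation prove the first bound. The second follows by integrating along a segment. □

**Proof of Lemma 4** Factors $e^{C|z|}$ are implicit in the terms $O_1(|z|^j)$. Such a term integrates against $K$ to $O_1(h^{j/2})$.

Put $u_1=(B-I)m$ and $e_0=\frac h4m|b|^2$. The pointwise bound on $u$ holds because $\log m$ is Lipschitz. With $g=\nabla m=-mb$, we have
$$u_1=\int K(z)\int_0^1z\cdot(g_{sz}-g)\,ds\,dz,\qquad f(g_z-g)=(fg)_z-fg-(f_z-f)g_z.$$
Lemma 3(ii) then gives $\|fu\|_{1,y}\le Ch[f]_y$.

Since $m+u=B(m-e_0)$, Lemma 3 yields
$$\nabla(m+u)=-B(mb)-B\nabla e_0,$$
$$Am=B(mb)+\tfrac h2B\operatorname{div}(mb\otimes b)+O_1(h^{3/2}),\qquad Au=B(bu_1-be_0)+O_1(h^{3/2}).$$
In $Am$, the term with two derivatives is $O_1(h^{3/2})$: one derivative falls on $K$ and the other on $mb^{\otimes3}$. Thus
$$E=B\big[bu_1+\tfrac h2\operatorname{div}(mb\otimes b)-\nabla e_0-be_0\big]+O_1(h^{3/2}).\tag{10}$$

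Define $a^z=\frac12(b+b_z)(m_z-m)$ and $d^z=(\sqrt{m_z}-\sqrt m)^2$. Using $\nabla m=-mb$, direct differentiation gives the exact identity
$$b(m_z-m)=a^z+\nabla d^z+\tfrac12(b+b_z)d^z.\tag{11}$$
By Lemma 3(ii),
$$a^z=-mb\,(b\cdot z)+O_1(|z|^2),\qquad d^z=\tfrac14m(b\cdot z)^2+O_1(|z|^3).$$
Hence
$$\int Kd^z\,dz=e_0+O_1(h^{3/2}),\qquad\int K\,\tfrac12(b+b_z)d^z\,dz=be_0+O_1(h^{3/2}).$$
Since $a^{-z}(x)=-a^z(x-z)$ and $K$ is even,
$$\int Ka^z\,dz=\operatorname{div}\frac12\int K(z)\int_0^1a^z(\cdot-sz)\otimes z\,ds\,dz=\operatorname{div}\big[-\tfrac h2mb\otimes b+O_1(h^{3/2})\big].$$
Integrate (11) against $K$ and substitute the result for $bu_1$ in (10). All the explicit terms cancel. □

**Proof of Lemma 5** Let $\mathcal R=\int_0^{t_0}G_s\operatorname{div}\,ds$, so that $\Delta\mathcal R=(G_{t_0}-I)\operatorname{div}$. Its norm is at most $C\sqrt{t_0}$. Fix $t_0\le1$, depending only on $p$, such that $\|\mathcal RA\|\le1/2$ in all the local norms. Put $\mathcal Df=A(fm)-fmb$ and define
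$$\mathcal Cf=(I-\mathcal RA)^{-1}\big(G_{t_0}(fu)+\mathcal R\mathcal Df\big),\qquad\mathcal Jf=G_{t_0}\big(\nabla(fu)+\mathcal Df+A\mathcal Cf\big).$$
Applying $\Delta$ to $\mathcal Cf=G_{t_0}(fu)+\mathcal R(\mathcal Df+A\mathcal Cf)$ gives
$$\operatorname{div}(\nabla\mathcal Cf+A\mathcal Cf+\mathcal Df)=\operatorname{div}\mathcal Jf.$$
With (5), this proves (6). If $p=1$, a single differentiation gives (iii).

For (i), write $\mathcal Df=(B-I)(fmb)+A_1(fm)$. Lemma 3 gives
$$\|A_1(fm)\|_{1,y}\le Ch[f]_y,\qquad\|\mathcal R(B-I)(fmb)\|_{1,y}\le C[f]_y\int_0^1\min(1,h/s)\,ds\le Ch\ell_h[f]_y.$$
In the norm $\|\cdot\|_{\infty,y}$, use instead $\|A_1\|\le C\sqrt h$ and $\int_0^1s^{-1/2}\min(1,h/s)\,ds\le C\sqrt h$. Together with Lemma 4, these estimates bound $\mathcal Cf$.

To bound $\mathcal Jf$, write $G_{t_0}=G_{t_0/2}^2$. Then use $\|G_{t_0/2}(B-I)\|\le Ch$ and
$$|G_{t_0/2}g(y)|+|\nabla G_{t_0/2}g(y)|\le Cm(y)\|g\|_{1,y}.\tag{12}$$

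For (ii), note that $\mathcal D1=\nabla m+Am$. Thus $u_2=\mathcal C1-u$ satisfies
$$(I-\mathcal RA)u_2=\mathcal RE,\qquad\mathcal J1=G_{t_0}(E+Au_2).$$
Since $\|\nabla^2G_sB\|\le C\min(1/s,1/h)$, Lemma 4 gives $\mathcal RE=O_1(h^{3/2}\ell_h)$. The same bound follows for $u_2$, and (12) then bounds $\mathcal J1$. □

**Proof of Lemma 6** Put $\nu'=Q\nu$, which lies between $\nu/2$ and $3\nu/2$. Give $X$ a law proportional to $\nu$, and let $Y=X-hb(X)+\sqrt{2h}Z$. Then $g(y)=\mathbb E[(r/\nu)(X)\mid Y=y]$. Differentiating the Gaussian kernel gives
$$\nabla g(y)=-(2h)^{-1/2}\operatorname{Cov}\big((r/\nu)(X),Z\mid Y=y\big).$$
The assumptions on $\nu$ imply $\mathbb E[|Z|^2\mid Y]\le C$. By Cauchy–Schwarz and the law of total variance,
$$\mathsf d:=\|r\|_\nu^2-\int g^2\nu'\ge ch\int|\nabla g|^2\nu.\tag{13}$$

Now $r^+=g\nu+h(g\operatorname{div}F+\operatorname{div}\Phi)$. Expand the square and integrate by parts, which is justified by a cutoff since $g,\nabla g\in L^2(\nu)$. We obtain
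$$\|r^+\|_\nu^2=\int g^2\nu'-2h\int\nabla g\cdot(gF+\Phi)+h^2\|g\operatorname{div}F+\operatorname{div}\Phi\|_\nu^2.$$
By Young's inequality and (13),
$$\|r^+\|_\nu^2\le(1+Ch\kappa^2)\|r\|_\nu^2-\mathsf d/2+Ch|||\Phi|||^2.$$
This proves (7).

If $\int r=0$, then $\int g\nu'=0$. The spectral gap and (13) give $\int g^2\nu'\le C\mathsf d/(\lambda h)$. Hence $\mathsf d\ge c\lambda h\|r\|_\nu^2$, and (8) follows. For (9), apply (8) repeatedly to $Q^jr-\bar r\nu$, with $\bar r=\int r/\int\nu$ and $\Phi=\bar rF$. □

**Proof of Proposition 2** By Lemma 5, we may apply Lemma 6 with $n=m$, $\nu=\Gamma1$, $F=\bar G\mathcal J1$ and $\kappa=Ch^{3/2}\ell_h$. The last assertion follows from (7) or (9).

Below, unmarked norms are those of $L^2(m)$. Integrating Lemma 5(i) against $m(y)\,dy$ gives
$$\|\mathcal Cf\|_{L^1}\le Ch\ell_h\|f\|_{H^1(m)}.$$
At each point $y$, write $\mathcal Jf=c_0\mathcal J1+\mathcal J(f-c_0)$, where $c_0$ is the mean of $f$ under the weight $\omega(\cdot-y)$. Lemma 5 and the $L^1$ Poincaré inequality for $\omega$ give
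$$|\mathcal Jf|\le C\ell_h\,m\,\big(h^{3/2}\,\omega*|f|+h\,\omega*|\nabla f|\big).$$
Convolution with $\omega$ is bounded on $L^2(m)$, so
$$|||\bar G\mathcal Jf|||\le C\ell_h\big(h^{3/2}\|f\|+h\|\nabla f\|\big).\tag{14}$$

Duhamel's formula for $\partial_t\rho=\Delta\rho+\operatorname{div}(b\rho)$ reads
$$\rho_{t+h}-\rho_t=h\operatorname{div}\big(\bar G(m\nabla f_t)+\Xi_t\big),\qquad\Xi_t=\frac1h\int_0^hG_{h-s}\big(mb(f_{t+s}-f_t)\big)ds.$$
Here $|||\Xi_t|||^2\le Ch\int_t^{t+h}\|\partial_sf_s\|^2ds$. By (6),
$$Q\Gamma f_{jh}-\Gamma f_{(j+1)h}=h\operatorname{div}\Phi_j-\mathcal C(f_{(j+1)h}-f_{jh}),\qquad\Phi_j=\bar G\mathcal Jf_{jh}-\Xi_{jh}.$$
Consequently $Q^j\rho_0-\Gamma f_{jh}=r_j+s_j$, where
$$r_0=0,\qquad r_{j+1}=Qr_j+h\operatorname{div}\Phi_j,$$
$$s_0=-\mathcal Cf_0,\qquad s_{j+1}=Qs_j-\mathcal C(f_{(j+1)h}-f_{jh}).$$

Normalize $\|f_0\|_{H^1(m)}=1$. The spectral theorem gives $\|f_{jh}\|_{H^1(m)}\le1$ and
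$$\|f_{(j+1)h}-f_{jh}\|_{H^1(m)}\le\frac1{j+1},\qquad\sum_jh\|\nabla f_{jh}\|^2+\int_0^\infty\|\partial_tf_t\|^2dt\le C.$$
Since $Q$ is a contraction of $L^1$, we get $\|s_j\|_{L^1}\le Ch\ell_h(1+\log N)$. Iterating (7) or (8) and using (14), we get $\|r_j\|_\nu^2\le C\ell_h^2(h^2+h^3\tau)$. Finally $\|\Gamma f_{jh}-\rho_{jh}\|_{L^1}\le Ch\ell_h$. Adding these three bounds concludes the proof. □

**Proof of Theorem 1** Apply Lemma 2 with $R=40\ell$. Let $\bar\Theta_k$ and $\bar\Theta(t)$ solve (1) with drift $-\frac12\nabla\bar V$ and the same noises.

In the variable $x=\Lambda\theta$, these processes fit Section 5, with
$$h=\Lambda^2\delta/2=40\beta_1\ell\delta/\gamma,\qquad\ell_h\le\ell,\qquad\tau\le C\Lambda^2T_*.$$
By (A.3), both $f_0$ and $\nabla_xf_0$ are bounded by $C$. Proposition 2 therefore gives
$$\|\mathrm{Law}(\bar\Theta_k)-\mathrm{Law}(\bar\Theta(k\delta))\|_{\rm TV}\le C\mathcal E.$$
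It also shows that the density of $\bar\Theta_k$ relative to $\bar\mu$ is bounded in $L^2(\bar\mu)$.

We now remove the truncation. Since $\bar\mu(\bar V\ge s)\le Ce^{-s/2}$, we have $\mathbb P(\bar V(\bar\Theta_k)\ge R)\le Ce^{-R/4}$. The Markov property of the semigroup gives $\mathrm{Law}(\bar\Theta(t))\le C\bar\mu$. Hence $\mathbb P(\bar V(\bar\Theta(k\delta))\ge R/2)\le Ce^{-R/4}$. During one time step, $\bar V(\bar\Theta(t))$ increases by $R/2$ with probability at most $Ce^{-R/4}$, by the Gaussian tail bound.

A union bound shows that both truncated processes stay in $\{\bar V<R\}$ until time $N\delta$, except on an event of probability at most $Ce^{-9\ell}$. Off this event they coincide with the original processes. This proves the first bound in (2).

For the means, $\beta_1\delta\le\gamma$ and Lemma 1 give $\sqrt{V_\gamma(\Theta_{k+1})}\le\sqrt{V_\gamma(\Theta_k)}+|Z_k|$. Thus $\|\Theta_k\|_{L^2}\le Ce^{2\ell}$. Applying Cauchy–Schwarz on and off the exceptional event, we obtain
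$$\mathbb E\big[|\Theta_k|\,1_{|\Theta_k|>s}\big]\le C(e^{-cs}+\delta).\tag{15}$$
The same bound holds for $\Theta(t)$, whose law is at most $C\mu_\gamma$. Taking $s=C\ell$ proves the second bound in (2).

Under (A.4), the spectral gap gives $\|\mathrm{Law}(\Theta(t))-\mu_\gamma\|_{\rm TV}\le Ce^{-ct}$. This proves (3). □

**Proof of Corollary 1** We have $\|\bar\mu-\mu\|_{\rm TV}\to0$. By (15) and the coupling above, it suffices to show that $N^{-1}\sum_{k<N}\varphi(\bar\Theta_k)\to0$ in $L^2$, uniformly over $|\varphi|\le1$ with $\int\varphi\,d\bar\mu=0$.

Fix $i<N$. In the variable $x$, let $r=\varphi\,\mathrm{Law}(\bar\Theta_i)$, $\nu=\Gamma1$ and $g_j=Q^{j+1}r/Q\nu$. For $j<N$, the $g_j$ are bounded in $L^2(\bar\mu)$ by Proposition 2. Since $|Q\nu-m|\le C\sqrt h\,m$,
$$\mathbb E\,\varphi(\bar\Theta_i)\varphi(\bar\Theta_{i+j+1})=\int\varphi g_j\,d\bar\mu+O(\sqrt h).$$
Summing (7) and returning to the variable $\theta$ gives
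$$\frac1N\sum_{j<N}\int|\nabla_\theta g_j|^2d\bar\mu\le C\big(1/T+\mathcal E^2\big).$$

On a ball of radius $s$, the density $\bar\mu$ is bounded above and below uniformly in $\gamma$, because $H$ is locally bounded. The Poincaré inequality on this ball and the exponential tails of $\bar\mu$ give
$$\Big|\int\varphi g_j\,d\bar\mu\Big|\le C_s\|\nabla_\theta g_j\|_{L^2(\bar\mu)}+Ce^{-cs}.$$
This is the usual weak Poincaré argument (Röckner and Wang, 2001). Average over $i$ and $j$, pass to the limit, and then let $s\to\infty$. □

**Proof of Proposition 1** The assumptions give $\varepsilon^2\le h\le(\eta_0\varepsilon)^{2/3}$ and $\ell\asymp\ell_h\asymp\log(1/\varepsilon)$. Replace $L$ by the function $\bar L$ whose derivative is $\theta$ clipped to $[-\ell,\ell]$. In the variable $x=\theta/\varepsilon$, Section 5 applies to
$$U(x)=v(x)+(\bar L+H^0)(\varepsilon x)+\text{const}.$$
Put $\sigma=1/m$, $\tilde m=\Gamma1$ and $\phi(x)=-\int_0^x\sigma\mathcal J1$. We first compute the increments of $\phi$.

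*Step 1: reduction to a periodic integral.* Write $g=\mathcal O(s)$ if $\int_I|g|\le Cs$ for every unit interval $I$. Let $\chi$ be the indicator of $[x_1,x_2]$, mollified at unit scale. Put $\Pi g(x)=\int_0^1Bg(x-shb(x))\,ds$. By Lemma 5(iii),
$$\int\chi\sigma\mathcal J1=-\int\chi'\sigma\tilde m+\int\tilde mb\,\big(\Pi(\chi\sigma)-\chi\sigma\big).$$
The first term is $O(h)$, because $\sigma\tilde m=1+\mathcal O(h)$. By Taylor's formula and $\int Kz=0$,
$$m\,|\Pi(\chi\sigma)-\chi\Pi\sigma|\le Che^{-\operatorname{dist}(x,\{x_1,x_2\})}.$$
Hence
$$\int\chi\sigma\mathcal J1=\int\chi\,b\,(\sigma\tilde m)(m\Pi\sigma-1)+O(h).$$

Let $w=\int K(U_z-U)\,dz$ and $w_2=\int K(U_z-U)^2dz$. Then $w=\mathcal O(h)$, $|w|\le C\sqrt h$ and $|w_2|\le Ch$. Since $b$ has bounded variation uniformly on unit intervals,
$$U_z-U=bz+\mathcal O(z^2e^{C|z|}).$$
Expand $e^{U_z-U}$ and use that the odd moments of $K$ vanish. This gives
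$$mB\sigma=1+w+\tfrac12w_2+\mathcal O(h^2),\qquad mB\sigma'=Bb+\mathcal O(h),$$
$$m\Pi\sigma=mB\sigma-\tfrac h2b\,mB\sigma'+\mathcal O(h^2).$$
Also $|m\Pi\sigma-1|\le C\sqrt h$. By Lemma 5(ii), $\sigma\tilde m=1-w+O(h)+\mathcal O(h^{3/2}\ell)$, where the term $O(h)$ is uniform. Therefore
$$b(\sigma\tilde m)(m\Pi\sigma-1)=P_U+\mathcal O(h^2\ell),\qquad P_U=b\big(w-w^2+\tfrac12w_2-\tfrac h2bBb\big).$$
The function $U-v$ has first derivative $O(\varepsilon\ell)$ and second derivative $O(\varepsilon^2)$. Thus $P_U=P_v+\mathcal O(h\varepsilon\ell)$, where $P_v=\mathcal O(h)$ is 1-periodic. We conclude that
$$\phi(x_2)-\phi(x_1)=-(x_2-x_1)\Big(\int_0^1P_v+O(h^2\ell+h\varepsilon\ell)\Big)+O(h).\tag{16}$$

*Step 2: the constant.* In this step $b$, $w$ and $w_2$ are computed from $v$. At the integers, $b$ has one-sided limits $b_-=2\alpha$ and $b_+=-\alpha$. Put
$$\Upsilon=\tfrac12(b_++b_-)(b_+-b_-)^2=\tfrac92\alpha^3.$$

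First, $\int_0^1bw=\int_0^1v'(B-I)v=0$, because $B$ is symmetric and commutes with differentiation.

Next, on $[-\frac12,\frac12]$ we have $w=\frac12(b_+-b_-)(B-I)|x|+O(h)$. The function $(B-I)|x|$ is even and is $O(\sqrt h\,e^{-c|x|/\sqrt h})$. Plancherel's identity gives
$$\int_0^1bw^2=\frac\Upsilon{2\pi}\int\frac{(1-\widehat K)^2}{\xi^4}\,d\xi+O(h^2).$$

For $0\le z_1\le z_2$, split the following integrals at the jump. The first-order contributions of the smooth part cancel, and
$$\frac12\sum_\pm\int_0^1b\,b_{\pm z_1}b_{\pm z_2}=\int_0^1b^3-\Upsilon z_2+O(z_2^2).$$
Put $I_j=\int K|z|^j$. Using $v_z-v=z\int_0^1b_{sz}\,ds$ and $\iint_{[0,1]^2}\max(s,t)=2/3$, we deduce
$$\int_0^1b^2Bb=\int_0^1b^3-\Upsilon I_1+O(h),\qquad\int_0^1bw_2=h\int_0^1b^3-\tfrac23\Upsilon I_3+O(h^2).$$

Now use the formulas
$$|z|=\frac1\pi\int\frac{1-\cos z\xi}{\xi^2}\,d\xi,\qquad|z|^3=\frac6\pi\int\frac{\cos z\xi-1+z^2\xi^2/2}{\xi^4}\,d\xi.$$
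They give $\int_0^1P_v=-c_*\Upsilon h^{3/2}+O(h^2)$, where
$$c_*=\frac1{2\pi}\int\frac{4(\widehat K_1-1+\xi^2/2)-\xi^2(1-\widehat K_1)+(1-\widehat K_1)^2}{\xi^4}\,d\xi.$$
With $t=\xi^2/2$, we have $\widehat K_1=t\coth t-t$. The numerator equals
$$\frac{t^2}{\sinh^2t}+2t\coth t-3=\frac1{\sinh^2t}\sum_{j\ge2}\Big(j-\frac32\Big)\frac{(2t)^{2j}}{(2j)!}>0.$$
Hence $c_*>0$. In the variable $\theta$, (16) becomes
$$\phi(\theta_2/\varepsilon)-\phi(\theta_1/\varepsilon)=\varsigma(\theta_2-\theta_1)+O\big(\zeta(1+|\theta_2-\theta_1|)\big),\qquad\zeta=\ell(h+\eta\sqrt h).\tag{17}$$

*Step 3: the law of the chain.* Let $f\propto e^\phi$, normalized so that $n=fm$ is a probability density. Put $\nu=\Gamma f$. Since $|\phi'|\le Ch^{3/2}\ell$, Lemma 5 gives $|\nu-n|\le C\sqrt h\,n$. As $mf'=-f\mathcal J1$, it also gives
$$|mf'+\mathcal Jf|(y)=\big|\mathcal J\big(f-f(y)\big)(y)\big|\le Ch^{5/2}\ell^2\,n(y).$$
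By (6), Lemma 6 applies with $\kappa=Ch^{5/2}\ell^2$.

View $n$ as a density in $\theta$. By (17), $n(\theta')\le Cn(\theta)e^{-|\theta'-\theta|}$ whenever $\theta$ lies between $0$ and $\theta'$. Fubini's theorem gives $\int|g-g(0)|\,n\le C\int|g'|\,n$. Applying this to $(g-g(0))^2$ shows that $n$ has spectral gap $c$. In the variable $x$, the gap is $\lambda=c\varepsilon^2$.

Thus $\kappa/\sqrt\lambda\le C\eta h\ell^2\to0$. By (9), the law of the modified chain is within $C(e^{-ck\delta}+\eta h\ell^2)$ of $\nu/\int\nu$ in the norm $\|\cdot\|_\nu$. This norm dominates the weighted norm in (4).

In the latter norm, $\nu-n$ is $O(h\ell)$ by Lemma 5(i), and $n-\mu_\gamma^\varsigma$ is $O(\zeta+e^{-\ell^2/4})$ by (17). Finally, the modified chain leaves $[-\ell,\ell]$ by step $N$ with probability at most $Ce^{\ell-\ell^2/8}$. The original chain satisfies $|\Theta_{k+1}|\le|\Theta_k|+C+|Z_k|$, so this event contributes $o(h)$. This proves (4). □

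**Proof of Theorem 2** We first realize a prescribed envelope. Let $G$ be bounded, Lipschitz and $(1/\gamma)$-semiconcave, and put
$$H(w)=\sup_u\big\{G(u)-(u-w)^2/(2\gamma)\big\}.\tag{18}$$
Then $H$ is Lipschitz, and $G\le H\le\min\{\sup G,\ G+\gamma\operatorname{Lip}(G)^2/2\}$. Clearly $H_\gamma\ge G$. If $s$ is a supergradient of $G$ at $u$ and $w=u-\gamma s$, the supremum in (18) is attained at $u$. Hence $H_\gamma=G$.

(i) Take $\varepsilon=\sqrt\gamma$, $\alpha=1/12$ and $G=v(\cdot/\varepsilon)$, which is $(1/\gamma)$-semiconcave. Then $h\asymp\delta/\gamma$ and $\eta\asymp\delta^{3/2}/\gamma^2$. The law of $\Theta(N\delta)$ is within $Ce^{-cT}=o(\delta^2)$ of $\mu_\gamma$, so it suffices to compare $\Theta_N$ with $\mu_\gamma$.

Suppose first that $\eta\ge\ell^3h$. The derivative in $\varsigma$ of $\mu_\gamma^\varsigma((0,\infty))$ is the covariance of $1_{\theta>0}$ and $\theta$. It is at least $c$ for $\varsigma$ in a bounded interval. Thus $\|\mu_\gamma^\varsigma-\mu_\gamma\|_{\rm TV}\ge c\eta$, and (4) gives the lower bound $c\eta$.

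Otherwise it suffices to prove the lower bound $ch/\ell$. The function $e^{-v}$ has one kink per period. Its Fourier coefficients $c_j$ therefore satisfy $|c_j|\le C/(1+j^2)$, and $|c_j|\ge c/j^2$ for large $|j|$. At the frequency $2\pi j/\varepsilon$, the characteristic function of $\mu_\gamma$ has modulus comparable to
$$\Big|\sum_ic_i\,e^{-2\pi^2(i-j)^2/\varepsilon^2}\Big|\ge c/j^2,$$
provided $j$ is large and $\varepsilon$ is small. The characteristic function of $\Theta_N$ is at most $e^{-2\pi^2j^2\delta/\gamma}$ there, because of the last Gaussian increment. Taking $j=\lceil\sqrt{\ell\gamma/\delta}\,\rceil$ proves the claim.

(ii) For fixed parameters, $H\mapsto\mathbb E\widehat\theta$ is continuous. Indeed, uniform convergence of penalties implies uniform convergence of their envelopes. By semiconcavity, the derivatives of the envelopes then converge boundedly and almost everywhere. The laws of the iterates converge in total variation by induction, and their second moments stay bounded.

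Hence, for each integer $s$, the set
$$\mathcal U_s=\{H:\ \mathbb E\widehat\theta>s\text{ at some index beyond }s\}$$
is open. By Baire's theorem, it remains to show that it is dense.

Fix $H^0$ in the dense subspace $C_b^\infty$, and fix a small $\alpha$. The mean of a density proportional to $\exp(-\theta^2/2+\varsigma\theta-G)$ is at least $\varsigma-C$, where $C$ depends only on $\sup|G|$. Choose $\eta$ so large that this exceeds $s+1$ whenever $\sup|G|\le\sup|H^0|+1$.

Define $\varepsilon$ by $\varepsilon^4=(\delta/2)^{3/2}/\eta$. Along a subsequence with $\delta/\gamma^{4/3}\to\infty$, we have $\gamma/\varepsilon^2\to0$. Therefore $G=H^0+v(\cdot/\varepsilon)$ is eventually $(1/\gamma)$-semiconcave, and the penalty (18) satisfies $\sup|H-H^0|\le\alpha+o(1)$. Averaging (4) over $k<N$ gives $\mathbb E\widehat\theta\ge s+1-o(1)$ for this penalty. Thus $H\in\mathcal U_s$ at all large indices of the subsequence. Since $\alpha$ is arbitrary, $\mathcal U_s$ is dense. □
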